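\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\hs}{\widehat{\sigma_\eps^2}}
\newcommand{\QV}{\langle X,X\rangle}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{A Short Proof of the Central Limit Theorem for Volatility Inference with Endogenous Time and Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stable central limit theorem of Li, Zhang and Zheng (2013) for the moving average estimator of integrated volatility under endogenous sampling and microstructure noise. The contribution of the price is read off from three instances of It\^o's formula, with error terms controlled by the H\"older continuity of the path. The contribution of the noise is a martingale up to a shift of indices. The proof covers a wider range of tuning parameters and extends to the bias-corrected estimator. It also shows that the original centering needs an end correction when the rate of convergence is $n^{1/5}$ or slower.
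\end{abstract}

\section{Introduction}

Consider a latent log price
\begin{equation}\label{eq:X}
dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],
\end{equation}
whose integrated volatility $\QV_t=\int_0^t\sigma_s^2\,ds$ is to be estimated from high-frequency data. The usual limit theory for the sum of squared returns breaks down when
\begin{itemize}
\item[(a)] the price is recorded with microstructure noise; or
\item[(b)] the observation times depend on the price.
\end{itemize}
Remedies for (a) include the two scales estimator of \citet{ZMA} and pre-averaging \citep{PV,JLMPV}. For (b), \citet{Fuk} and \citet{LMRZZ} found an asymptotic bias governed by the tricity, the normalized sum of cubed returns.

\citet{LZZ}, henceforth LZZ, treat (a) and (b) together. Their main result (Theorem~2 there) is a stable central limit theorem for a moving average estimator. Their Theorem~3 removes its asymptotic bias. We know of no proof of these results other than the original one. The closest later results are those of \citet{K13,K17}, who studies pre-averaging at the optimal rate under conditions on the expected durations that leave no bias in the limit, and of \citet{MZC}, who give an algebraic treatment of a smoothed two scales estimator and its edge effects.

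The proof of LZZ compares the estimator with an auxiliary one in which only the noise is averaged, and estimates the five sums that result. It identifies the asymptotic variance through a fourth-power expansion. It rests on localization, a change of measure and moment bounds at random times. The proof below needs none of these. It uses three observations.
\begin{enumerate}
\item Whatever the observation times, each instant lies in exactly $q$ windows of $q$ consecutive returns. Summing It\^o's formula over all windows, unfinished ones included, therefore gives the exact centering and a single stochastic integral.
\item Every error in this computation is controlled by the oscillation of $X$ over one window or one return. H\"older continuity bounds these oscillations pathwise, so endogeneity plays no role in the estimates.
\item The noise terms are weighted sums of shifted martingales with bounded total weight. Each martingale can be estimated separately, and the observation times enter only through a final time change.
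\end{enumerate}

Several ingredients are borrowed. The cubic It\^o identity that identifies the bias comes from \citet{Fuk} and \citet{LMRZZ}, and the leading martingale with triangular weights from \citet{ZMA}. LZZ use both, and they arrive at the same leading noise martingale as we do. Treating pre-averaged returns by stochastic calculus, without a blocking argument, is the approach of \citet{K14}, following \citet{HY}. Modulus of continuity bounds are also familiar in that line of work. Like LZZ, we finish with general martingale limit theorems.

One correction to the statement is unavoidable. LZZ subtract the mean of the noise from slightly more terms than the estimator contains. This is harmless when their exponent $\alpha$ exceeds $2/5$, and there we prove their theorem as stated. For $1/3<\alpha\le 2/5$ their statement is false unless the noise vanishes. With the exact number of terms it holds on their whole range, and on a larger one.

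Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The main proofs are in the Appendix. They use no result of LZZ.

\section{Setup and assumptions}\label{sec:setup}

\begin{Ass}\label{ass}
The process \eqref{eq:X} is an It\^o process for a filtration $(\F_t)$ satisfying the usual conditions. For each $n$ we observe $Y_i=X_{t_i}+\eps_i$ at stopping times $0=t_0<t_1<\dots<t_{N_1}=1$.
\end{Ass}

LZZ also assume that finitely many continuous martingales generate $(\F_t)$, which we do not need. Let $N_t=\max\{i\le N_1:t_i\le t\}$. Set $t_i=0$ for $i<0$ and $t_i=1$ for $i>N_1$, and write $\Delta X_{t_i}=X_{t_i}-X_{t_{i-1}}$.

Take nonrandom integers $p<q$ depending on $n$, and put
\[
\ell=\lfloor (n-p)/q\rfloor,\qquad d=p+q.
\]
For any sequence $(y_i)$, let $\bar y_i=p^{-1}\sum_{a=0}^{p-1}y_{i-a}$. LZZ average realized variations over the sub-grids $\mathcal S_k=\{t_{p+k+jq}:j\ge0\}$, $0\le k<q$. Each $t_i$ with $d\le i\le N_1$ ends exactly one increment of one sub-grid. Their moving average statistic and averaged tricity are therefore
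\begin{align*}
V_t&:=\frac1q\sum_{k=0}^{q-1}[\bar Y,\bar Y]^{\mathcal S_k}_t=\frac1q\sum_{i=d}^{N_t}(\bar Y_i-\bar Y_{i-q})^2,\\
T^n_t&:=\frac{\sqrt\ell}q\sum_{k=0}^{q-1}[X,X,X]^{\mathcal S_k}_t=\frac{\sqrt\ell}q\sum_{i=d}^{N_t}(X_{t_i}-X_{t_{i-q}})^3.
\end{align*}
We also need
\begin{gather*}
\hs=\frac1{2N_1}\sum_{i=1}^{N_1}(Y_i-Y_{i-1})^2,\qquad
A=\frac2q\sum_{j=1}^{p-1}\Big(\frac{j^2}{p^2}-\frac jp\Big)=-\frac{p^2-1}{3pq},\\
\phi_i=\sum_{j=1}^{q-1}\frac{q-j}q\,\Delta X_{t_{i-j}}=\frac1q\sum_{j=1}^q(X_{t_{i-1}}-X_{t_{i-j}}).
\end{gather*}
The arrow $\Longrightarrow$ denotes $\F_1$-stable convergence in law. The letter $B$ denotes a standard Brownian motion independent of $\F_1$.

\section{Main results}\label{sec:main}

\subsection{Multiple sub-grids: Moving Average}

The conditions are those of LZZ, with their numbering.
\begin{itemize}
\item[C(1).] $\mu$ and $\sigma$ are locally bounded, and $\sigma^2$ is bounded below by a positive constant.
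\item[C(2).] $n/N_1=O_p(1)$.
\item[C(3).] $\Delta_n:=\max_i(t_i-t_{i-1})=O_p(n^{\eta-1})$ for some $\eta\ge0$.
\item[C(4).] $N_t/n\pto\int_0^tr_s\,ds$ uniformly in $t$, with $r$ integrable.
\item[C(5).] The $\eps_i$, $i\ge0$, are independent and centered, with variance $\sigma_\eps^2$ and common finite third and fourth moments. The sequence is independent of $\F_1$.
\item[C(6).] $\ell\sum_{i=1}^{N_t}\phi_i^2(\Delta X_{t_i})^2\pto\int_0^tw_s\sigma_s^4\,ds$ for each $t$, with $w\sigma^4$ integrable.
\item[C(7).] $T^n_t\pto\int_0^t\bar v_s\sigma_s^3\,ds$ for each $t$, with $\bar v^2\sigma^4$ integrable.
\end{itemize}
LZZ state C(4) for $L_t/\ell$, where $L_t$ counts the increments of $\mathcal S_0$ up to time $t$. This is equivalent, since $|qL_t-N_t|\le d$ and $\ell q\sim n$. The limits above are adapted, so $r$, $w$ and $\bar v$ can be taken predictable.

\begin{Thm}\label{thm:main}
Let Assumption~\ref{ass} and C(1)--C(7) hold. Let $\ell\sim C_\ell n^\alpha$ and $p\sim C_pn^{3\alpha-1}$, where $C_\ell,C_p>0$ and
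\begin{equation}\label{eq:range}
\max(2\eta,1/3)<\alpha<1/2-\eta/8.
\end{equation}
Then, in $D[0,1]$,
\[
\mathcal E^n_t:=\sqrt\ell\Big(V_t-\frac{2(N_t-d+1)^+}{pq}\hs-(1+A)\QV_t\Big)
\Longrightarrow\mathcal E_t:=\frac23\int_0^t\bar v_s\sigma_s\,dX_s+\int_0^t\Gamma_s^{1/2}dB_s,
\]
where
\[
\Gamma_s=\Big(4w_s-\frac49\bar v_s^2\Big)\sigma_s^4+\kappa^2r_s,\qquad \kappa^2=\frac{8C_\ell^3}{C_p}\sigma_\eps^4 .
\]
\end{Thm}

See Appendix~\ref{app:main} for the proof. The range \eqref{eq:range} contains that of LZZ, which is $\max(4\eta,1/3)<\alpha<(1-\eta)/2$. The factor $(N_t-d+1)^+$ is the number of squares in $V_t$, counted as in \citet{ZMA}. LZZ use $N_t$ instead, that is, they consider
\[
G^n_t:=\sqrt\ell\Big(V_t-\frac{2N_t}{pq}\hs-(1+A)\QV_t\Big).
\]

\begin{Cor}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(i)] if $\alpha>2/5$ or $\sigma_\eps=0$, then $G^n\Longrightarrow\mathcal E$ in $D[0,1]$;
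\item[(ii)] if $\alpha=2/5$, then $G^n_t\Longrightarrow\mathcal E_t-2\sigma_\eps^2\sqrt{C_\ell}/C_p$ for each $t>0$;
\item[(iii)] if $\alpha<2/5$ and $\sigma_\eps>0$, then $G^n_t\pto-\infty$ for each $t>0$.
\end{itemize}
\end{Cor}

\begin{proof}
We have
\[
\mathcal E^n_t-G^n_t=\frac{2\sqrt\ell}{pq}\min(N_t,d-1)\,\hs,\qquad
\frac{\sqrt\ell\,(d-1)}{pq}\sim\frac{\sqrt{C_\ell}}{C_p}\,n^{1-5\alpha/2}.
\]
By \eqref{eq:hs} below, $\hs=\sigma_\eps^2+O_p(n^{-1/2})$. For $t>0$ we have $P(N_t\ge d)\to1$, because $t_d\le d\Delta_n\pto0$.
\end{proof}

\begin{Rem}
Cases (ii) and (iii) occur under the hypotheses of LZZ. Take $X=W$, $t_i=i/n$, standard normal noise and $1/3<\alpha\le2/5$. The summands in C(6) and C(7) are $q$-dependent. The two sums have means $t/3+o(1)$ and $0$, and variances $O(1/\ell)$. All conditions thus hold with $\eta=0$, $r=1$, $w=1/3$ and $\bar v=0$. The missing term is an end effect that is taken to be $o_p(1)$ in Step~2 of their proof of Theorem~2 (arXiv version).
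\end{Rem}

\subsection{Bias Correction}

The feasible estimator of LZZ is built from
\[
F^{(2)}(t)=\frac1{1+A}\Big(V_t-\frac{2N_t}{pq}\hs\Big),\qquad
F^{(3)}(t)=\frac{\sqrt\ell}q\sum_{i=d}^{N_t}(\bar Y_i-\bar Y_{i-q})^3.
\]
Take an integer $d_1$ depending on $n$, and put $J=d_1q$ and $\tau_k=t_{kJ}$. Define
\[
\beta_k=\frac{F^{(3)}(\tau_k)-F^{(3)}(\tau_{k-1})}{F^{(2)}(\tau_k)-F^{(2)}(\tau_{k-1})},\qquad
\mathcal B=\frac23\sum_k\beta_k\big(\bar Y_{(k+1)J+p}-\bar Y_{kJ+p}\big).
\]
The sum runs over the $k\ge1$ for which the data exist, namely $(k+1)J+p\le N_1$. A ratio with zero denominator is read as $0$. Let
\[
\gamma=\min\Big\{1-2\alpha-\frac{3\eta}2,\ \frac{\alpha-\eta}2,\ \frac{7\alpha-3}2,\ \frac{3\alpha-1}2-\eta,\ \frac{5\alpha-2-\eta}2\Big\}.
\]
The further hypotheses, again those of LZZ, are as follows.
\begin{itemize}
\item[C(7$'$).] $\sup_t|T^n_t-\int_0^t\bar v_s\sigma_s^3ds|=o_p(\delta_n)$ for nonrandom $\delta_n\to0$ with $1/\delta_n=o(n^\gamma)$.
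\item[C(8).] $\sigma^2$ and $\bar v\sigma^3$ are continuous, $n^{1-2\alpha}/d_1\to0$, $\max_k(\tau_k-\tau_{k-1})=o_p(1)$, and $\delta_n/\min_{1\le k\le N_1/J}(\tau_k-\tau_{k-1})=O_p(1)$.
\end{itemize}

\begin{Pro}\label{pro}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume C(7$'$), C(8) and $3/7<\alpha<(2-3\eta)/4$. Then $\mathcal B\pto\frac23\int_0^1\bar v_s\sigma_s\,dX_s$.
\end{Pro}

See Appendix~\ref{app:bias} for the proof. Theorem~3 of LZZ now follows with no change in its statement.

\begin{Thm}
Under the hypotheses of Proposition~\ref{pro}, the estimator $\widehat{\QV}_1=F^{(2)}(1)-\mathcal B/(\sqrt\ell(1+A))$ satisfies
\[
\sqrt\ell\big(\widehat{\QV}_1-\QV_1\big)\Longrightarrow\int_0^1\Gamma_s^{1/2}dB_s.
\]
\end{Thm}

\begin{proof}
The left side equals $(G^n_1-\mathcal B)/(1+A)$, and $A\to0$. Apply Corollary~\ref{cor}(i) and Proposition~\ref{pro}.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

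Up to constants and negligible terms, the sums in C(6) and C(7) are the quadratic variation of one stochastic integral and its covariation with $X$. To see this one needs only the mesh of the sampling scheme. The separate single sub-grid theorem of LZZ is neither used nor reproved here.

\appendix
\section{Proofs}

Below, $C$ is a constant that does not depend on $n$, and $\|\cdot\|_k$ is the $L^k$ norm. Put $\theta=\sqrt\ell/q$. Since $1/3<\alpha<1/2$,
\begin{equation}\label{eq:rates}
p\to\infty,\qquad p=o(\ell),\qquad \ell=o(q),\qquad d=o(n),\qquad \theta^2n/p\to C_\ell^3/C_p.
\end{equation}

\subsection{Prerequisites}

We use four standard facts.

\medskip\noindent
(P1) \emph{Small integrands.} If $K^n$ is predictable and $\int_0^1(K^n_s)^2ds=O_p(a_n^2)$, then $\sup_t|\int_0^tK^ndX|=O_p(a_n)$. The same holds with $o_p$. This follows from Lenglart's inequality \citep[I.3.30]{JS}, since $\mu$ and $\sigma$ have bounded paths.

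\medskip\noindent
(P2) \emph{Doob--Burkholder inequality} \citep[Theorems 2.2 and 2.10]{HH}. For martingale differences $\xi_j$, $1<k<\infty$ and $k'=\min(k,2)$,
\[
\Big\|\max_m\Big|\sum_{j\le m}\xi_j\Big|\Big\|_k\le C_k\Big(\sum_j\|\xi_j\|_k^{k'}\Big)^{1/k'}.
\]

\noindent
(P3) \emph{Martingale functional CLT} \citep[Theorem 18.2]{Bil}. Let $(\xi_{n,j})_j$ be martingale differences. Suppose that for each $u\ge0$ the conditional variances of the terms $j\le nu$ sum to $\kappa^2u+o_p(1)$, and that $\sum_{j\le nu}E\xi_{n,j}^4\to0$. Then $\sum_{j\le nu}\xi_{n,j}$ converges in law in $D[0,\infty)$ to $\kappa$ times a Brownian motion.

\medskip\noindent
(P4) \emph{Stable martingale CLT} (\citealp[Theorem 2.1]{Jac}; \citealp[IX.7.3]{JS}; see also \citealp{Roo}). Let $H^n$, $b$ and $\Sigma$ be predictable, with $(H^n)^2\sigma^2$, $b^2\sigma^2$ and $\Sigma$ integrable on $[0,1]$. Suppose that for each $t$,
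\begin{equation}\label{eq:brackets}
\int_0^tH^n\sigma^2ds\pto\int_0^tb\,\sigma^2ds,\qquad \int_0^t(H^n)^2\sigma^2ds\pto\int_0^t\Sigma\,ds.
\end{equation}
Then $\int H^n\sigma\,dW\Longrightarrow\int b\sigma\,dW+\int(\Sigma-b^2\sigma^2)^{1/2}dB$ in $C[0,1]$. The cited theorem has a further condition on martingales orthogonal to $W$, which is automatic for integrals against $W$.

\medskip
The drift is included by an argument close to Lemma~2.4 of \citet{LR}.

\begin{Lem}\label{lem}
Under \eqref{eq:brackets}, $\int H^ndX\Longrightarrow\int b\,dX+\int(\Sigma-b^2\sigma^2)^{1/2}dB$ in $C[0,1]$.
\end{Lem}

\begin{proof}
By (P4) it suffices to show $\sup_t|\int_0^t(H^n-b)\mu\,ds|\pto0$. Every subsequence has a further one along which \eqref{eq:brackets} holds almost surely at all rational $t$. Along it, $H^n-b$ is bounded in $L^2(\sigma^2ds)$ and tends to zero against a dense set of step functions, hence weakly. Testing against $1_{[0,t]}\mu/\sigma^2$ gives convergence for each $t$. It is uniform because the integrals are equicontinuous in $t$, by Cauchy--Schwarz.
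\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For $d\le i\le N_1$ write $\bar Y_i-\bar Y_{i-q}=Z_i+\zeta_i$, where
\[
Z_i=\frac1p\sum_{a=0}^{p-1}(X_{t_{i-a}}-X_{t_{i-a-q}}),\qquad \zeta_i=\sum_{a=0}^{d-1}c_a\eps_{i-a}.
\]
Here $c_a=1/p$ for $0\le a<p$, $c_a=-1/p$ for $q\le a<d$, and $c_a=0$ otherwise. Thus $\sum|c_a|=2$ and $\sum c_a^2=2/p$. Expanding the square gives
\begin{equation}\label{eq:dec}
\mathcal E^n_t=S^n_t+Q_{N_t}+2\theta\sum_{i=d}^{N_t}Z_i\zeta_i-\frac{2\theta}p(N_t-d+1)^+\big(\hs-\sigma_\eps^2\big),
\end{equation}
where
\[
S^n_t=\sqrt\ell\Big(\frac1q\sum_{i=d}^{N_t}Z_i^2-(1+A)\QV_t\Big),\qquad
Q_m=\theta\sum_{i=d}^m\Big(\zeta_i^2-\frac{2\sigma_\eps^2}p\Big)\quad(m\ge0).
\]

\subsubsection*{Step 1: The price}

Let $\omega_h$ be the largest oscillation of $X$ over the intervals $[t_{i-h},t_i]$. The martingale part of $X$ is a Brownian motion run by a Lipschitz clock, and the drift part is Lipschitz. Hence $X$ is almost surely H\"older continuous of every order below $1/2$. By C(3), $\omega_h=O_p((hn^{\eta-1})^{1/2}n^\iota)$ for $h\in\{1,q\}$ and every $\iota>0$. Consider
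\[
e_n=\sqrt\ell\Big(\omega_q^2+\frac pq\,\omega_q+\omega_1\Big).
\]
Up to arbitrarily small powers of $n$, its three terms are bounded in probability by $n^{\eta-\alpha/2}$, $n^{4\alpha-2+\eta/2}$ and $n^{(\alpha+\eta-1)/2}$. The third bound is smaller than the first. So $e_n=O_p(n^{-\lambda})$ whenever
\begin{equation}\label{eq:lambda}
0<\lambda<\min(\alpha/2-\eta,\ 2-4\alpha-\eta/2).
\end{equation}
Fix such a $\lambda$, which exists by \eqref{eq:range}. We write $\approx$ between processes whose difference is $O_p(n^{-\lambda})$ uniformly in $t$.

For $i\in\mathbb Z$ put
\[
I_i=1_{(t_{i-q},t_i]},\qquad D_i(t)=\int_0^tI_i\,dX=X_{t\wedge t_i}-X_{t\wedge t_{i-q}}.
\]
Then $\bar D_i=\int\bar I_i\,dX$ and $\bar D_i(1)=Z_i$. For $s\in(t_{\nu-1},t_\nu]$ put $\phi(s)=\phi_\nu$ and $\psi(s)=X_s-X_{t_{\nu-1}}$. All these processes are predictable, with $|D_i|,|\bar D_i|,|\phi|\le\omega_q$ and $|\psi|\le\omega_1$.

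At such a time $s$, we have $I_i(s)=1$ exactly when $\nu\le i<\nu+q$. Summing over $i\in\mathbb Z$, we get on $(0,1]$
\begin{equation}\label{eq:count}
\frac1q\sum_iI_i=1,\qquad
\frac1q\sum_i\bar I_i^2=\frac1{p^2}\sum_{a,a'=0}^{p-1}\frac{q-|a-a'|}q=1+A,\qquad
\frac1q\sum_iI_iD_i=\phi+\psi.
\end{equation}
Local averaging changes the last sum very little. For $k=1,2$, the coefficient of $D_i$ in $\sum_j\bar I_j^k\bar D_j$ is $p^{-1}\sum_{a=0}^{p-1}\bar I_{i+a}^k\in[0,1]$. It equals $I_i$ unless $j\mapsto I_j$ is nonconstant on $\{|j-i|<p\}$, which happens for at most $4p$ values of $i$. Hence
\begin{equation}\label{eq:smooth}
\sqrt\ell\,\Big|\frac1q\sum_i\bar I_i^k\bar D_i-\phi\Big|\le\sqrt\ell\Big(\frac{4p}q\,\omega_q+\omega_1\Big)\le4e_n.
\end{equation}

Now apply It\^o's formula term by term. After stopping at any $t_m$ only finitely many terms are nonzero, so sums and integrals commute:
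\begin{align}
\frac1q\sum_i\bar D_i(t)^2&=(1+A)\QV_t+2\int_0^t\frac1q\sum_i\bar I_i\bar D_i\,dX,\label{eq:I1}\\
\frac1q\sum_iD_i(t)^3&=3\int_0^t(\phi+\psi)\sigma^2ds+3\int_0^t\frac1q\sum_iI_iD_i^2\,dX,\label{eq:I2}\\
\sum_{\nu\ge1}\phi_\nu^2(X_{t\wedge t_\nu}-X_{t\wedge t_{\nu-1}})^2&=\int_0^t\phi^2\sigma^2ds+2\int_0^t\phi^2\psi\,dX.\label{eq:I3}
\end{align}
Multiply these identities by $\sqrt\ell$, $\sqrt\ell$ and $\ell$ respectively.

On the left, $D_i(t)$ and $\bar D_i(t)$ equal their final values for $i\le N_t$, and vanish for $i\le0$ and for $i\ge N_t+d$. Restricting the first two sums to $d\le i\le N_t$ thus discards at most $4q$ nonzero terms from each, at costs of at most $4e_n$ and $4e_n\omega_q$. Restricting the third to $\nu\le N_t$ discards one term, at a cost of at most $e_n^2\omega_1$.

On the right, use (P1) with \eqref{eq:smooth} and the bounds
\[
\sqrt\ell\,|\psi|\le e_n,\qquad \frac{\sqrt\ell}q\sum_iI_iD_i^2\le e_n,\qquad \ell\,|\phi^2\psi|\le e_n^2 .
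\]
With $H^n=2\sqrt\ell\,\phi$, the three identities become
\begin{equation}\label{eq:three}
S^n_t\approx\int_0^tH^ndX,\qquad
T^n_t\approx\frac32\int_0^tH^n\sigma^2ds,\qquad
\ell\sum_{i=1}^{N_t}\phi_i^2(\Delta X_{t_i})^2\approx\frac14\int_0^t(H^n)^2\sigma^2ds.
\end{equation}
So C(7) and C(6) give \eqref{eq:brackets} with $b=\frac23\bar v\sigma$ and $\Sigma=4w\sigma^4$. By Lemma~\ref{lem},
\begin{equation}\label{eq:S}
S^n\Longrightarrow S:=\frac23\int\bar v\sigma\,dX+\int\Big[\Big(4w-\frac49\bar v^2\Big)\sigma^4\Big]^{1/2}dB.
\end{equation}

\subsubsection*{Step 2: The noise}

For $0\le a<d$ and $j\ge d-a$, let $\xi^a_j=\eps_j\sum_{h=1}^{d-1-a}c_{a+h}\eps_{j-h}$. For fixed $a$ these are martingale differences in $j$, and $\|\xi^a_j\|_4\le Cp^{-1/2}$ by (P2). Expanding $\zeta_i^2$ gives
\begin{equation}\label{eq:Q}
Q_m=\theta\sum_ac_a^2\sum_{i=d}^m(\eps_{i-a}^2-\sigma_\eps^2)+2\theta\sum_ac_a\sum_{i=d}^m\xi^a_{i-a}.
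\end{equation}
Fix $u>0$ and consider $m\le nu$. By (P2) and \eqref{eq:rates}, the maximal absolute value of the first term has $L^2$ norm at most $C\theta\sqrt n/p\le Cp^{-1/2}\to0$.

In the second term, replace $\xi^a_{i-a}$ by $\xi^a_i$. The inner sum changes by at most $2M_a$, where $M_a$ is the largest absolute value of a sum of at most $d$ consecutive $\xi^a_j$ with $j\le nu$. Cut the indices into $O(n/d)$ blocks of length $d$. Each such sum is a signed sum of at most three initial partial sums of blocks, so (P2) gives $EM_a^4\le C(n/d)(d/p)^2$. Therefore
\[
\Big\|\theta\sum_a|c_a|M_a\Big\|_4\le C(d/n)^{1/4}\to0.
\]
It follows that, uniformly in $m\le nu$,
\[
Q_m=2\theta\sum_{i=d}^m\eps_iU_i+o_p(1),\qquad U_i=\sum_{h=1}^{d-1}\rho_h\eps_{i-h},
\]
where
\[
\rho_h=\sum_ac_ac_{a+h}=\frac{2(p-h)^+-(p-|h-q|)^+}{p^2},\qquad
\sum_{h\ge1}\rho_h^2\sim\frac4{3p}+\frac2{3p}=\frac2p.
\]

The conditional variances of this martingale sum to $4\theta^2\sigma_\eps^2\sum_{d\le i\le nu}U_i^2$, whose mean tends to $\kappa^2u$ by \eqref{eq:rates}. We have $EU_i^4\le C/p^2$, and $U_i$ and $U_j$ are independent for $|i-j|\ge d$. The variance of the sum is thus at most $C\theta^4nd/p^2=O(d/n)$. The fourth moments of the martingale differences sum to at most $C\theta^4n/p^2=O(1/n)$. By (P3), $Q_{\lfloor n\cdot\rfloor}$ converges in law to $\kappa B'$, where $B'$ is a Brownian motion.

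\subsubsection*{Step 3: The two remaining terms}

Condition on $\F_1$, so that $X$ and the times are constants. The cross term in \eqref{eq:dec} is $2\theta\sum_ac_a\sum_{i=d}^{N_t}Z_i\eps_{i-a}$. Apply (P2) for each $a$. The supremum over $t$ has conditional $L^2$ norm at most $C\theta(\sum_{i=d}^{N_1}Z_i^2)^{1/2}$. By \eqref{eq:S}, this is $O_p(\theta\sqrt q)=O_p(\sqrt{\ell/q})=o_p(1)$.

The variables $(Y_i-Y_{i-1})^2$ are conditionally $1$-dependent, with means $2\sigma_\eps^2+(\Delta X_{t_i})^2$ and variances at most $C(1+\omega_1^2)$. By C(2), and since $\eta<1/4$,
\begin{equation}\label{eq:hs}
\hs-\sigma_\eps^2=O_p(\omega_1^2+N_1^{-1/2})=O_p(n^{-1/2}).
\end{equation}
As $N_1=O_p(n)$, the last term of \eqref{eq:dec} is uniformly $O_p(\theta\sqrt n/p)=o_p(1)$.

\subsubsection*{Step 4: Conclusion}

We have shown that $\mathcal E^n_t=S^n_t+Q_{N_t}+o_p(1)$ uniformly in $t$. The pair $(S^n,N/n)$ is $\F_1$-measurable, and $Q$ is independent of $\F_1$. By C(4) and Steps 1 and 2,
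\[
\big(S^n,\ N/n,\ Q_{\lfloor n\cdot\rfloor}\big)\Longrightarrow\big(S,\ \Lambda,\ \kappa B'\big),\qquad \Lambda_t=\int_0^tr_s\,ds,
\]
with $B'$ independent of $(\F_1,B)$. The limits are continuous, so composition gives $\mathcal E^n\Longrightarrow S+\kappa B'\circ\Lambda$. Given $\F_1$, this process is Gaussian with independent increments, mean $\frac23\int_0^t\bar v\sigma\,dX$ and variance $\int_0^t\Gamma_s\,ds$. That is the conditional law of $\mathcal E$. \qed

\subsection{Proof of Proposition \ref{pro}}\label{app:bias}

The first and fourth entries in the definition of $\gamma$ show that $\lambda=\gamma$ is allowed in \eqref{eq:lambda}; we make this choice. The second and fifth show that $\ell^{-1/2}$ and $\sqrt\ell/p$ are $O(n^{-\gamma})$.

\subsubsection*{Step 1: The observed tricity}

It\^o's formula gives
\[
\frac1q\sum_i\bar D_i(t)^3=3\int_0^t\frac1q\sum_i\bar I_i^2\bar D_i\,\sigma^2ds+3\int_0^t\frac1q\sum_i\bar I_i\bar D_i^2\,dX.
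\]
Treat this like \eqref{eq:I2}, using \eqref{eq:smooth} with $k=2$. With \eqref{eq:three} we get $\theta\sum_{i=d}^{N_t}Z_i^3\approx\frac32\int_0^tH^n\sigma^2ds\approx T^n_t$.

To add the noise, put $R_{i,a}=Z_i+\sum_{a<j<d}c_j\eps_{i-j}$. Telescoping in $a$ and using $\sum c_a^3=0$,
\begin{align*}
(Z_i+\zeta_i)^3-Z_i^3=\sum_{a=0}^{d-1}\Big[&3c_a\eps_{i-a}R_{i,a}^2+3c_a^2(\eps_{i-a}^2-\sigma_\eps^2)R_{i,a}\\
&+c_a^3(\eps_{i-a}^3-E\eps_0^3)+3\sigma_\eps^2c_a^2R_{i,a}\Big].
\end{align*}
Multiply by $\theta$, sum over $d\le i\le N_t$, and condition on $\F_1$. Then $\|R_{i,a}\|_4\le\omega_q+Cp^{-1/2}$. For fixed $a$, the first three terms are martingale differences in $i$. By (P2) with $k=2$, $2$ and $4/3$, they contribute, uniformly in $t$,
\[
O_p\big(\theta\sqrt n\,(\omega_q^2+1/p)\big),\qquad O_p(\theta\sqrt n/p),\qquad O_p(\theta n^{3/4}/p^2).
\]
In the fourth term, the noise part of $R_{i,a}$ contributes $O_p(\theta\sqrt n/p)$, by (P2) for each pair $(a,j)$. The sum of the $Z_i$ telescopes and is at most $2q\sup|X|$ in absolute value, so it contributes $O_p(\sqrt\ell/p)$.

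Now $\theta\sqrt n\le C\sqrt\ell$ and $n^{3/4}=o(pq)$. All these bounds are therefore $O_p(e_n+\sqrt\ell/p)$, and $F^{(3)}\approx T^n$. By C(7$'$) and Corollary~\ref{cor}(i),
\begin{equation}\label{eq:F}
\sup_t\Big|F^{(3)}(t)-\int_0^t\bar v\sigma^3ds\Big|+\sup_t\Big|F^{(2)}(t)-\int_0^t\sigma^2ds\Big|=o_p(\delta_n).
\end{equation}

\subsubsection*{Step 2: The Riemann sum}

Since $\hs$ uses the whole sample, $\beta_k$ is not adapted. Define $\tilde\beta_k$ in the same way with $\sigma_\eps^2$ in place of $\hs$. By \eqref{eq:hs}, this changes $F^{(2)}$ by a process of total variation $O_p(\sqrt n/(pq))=o_p(\ell^{-1/2})=o_p(\delta_n)$.

Divide the numerators and denominators of $\beta_k$ and $\tilde\beta_k$ by $\tau_k-\tau_{k-1}$. By \eqref{eq:F} and C(8), they become $(\bar v\sigma^3)_{\tau_k}+o_p(1)$ and $\sigma^2_{\tau_k}+o_p(1)$, uniformly in $1\le k\le N_1/J$. Together with the total variation bound, this gives
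\begin{equation}\label{eq:beta}
\max_k|\tilde\beta_k-(\bar v\sigma)_{\tau_k}|=o_p(1),\qquad \sum_k|\beta_k-\tilde\beta_k|=o_p(1).
\end{equation}
By C(8), $n/(Jp)\to0$. Hence $\sum_{1\le k\le N_1/J}\bar\eps_{kJ+p}^{\,2}=o_p(1)$, and the $\bar Y_{kJ+p}$ are uniformly $O_p(1)$. We may therefore replace $\beta_k$ by $\tilde\beta_k$ in $\mathcal B$.

Given $\F_1$, the variable $\tilde\beta_k$ depends only on the $\eps_j$ with $j\le kJ$. So $\sum_k\tilde\beta_k\bar\eps_{kJ+p}$ and $\sum_k\tilde\beta_k\bar\eps_{(k+1)J+p}$ are martingale transforms. Their conditional variances sum to $O_p(n/(Jp))$, so both are $o_p(1)$ by Lenglart's inequality.

In the remaining sum, which involves only increments of $X$, let $k\ge1$ run over all indices with $\tau_k<1$. This adds at most two terms, each $o_p(1)$ by continuity of $X$. The sum becomes $\int_0^1K^ndX$, where
\[
K^n=\frac1p\sum_{a=1}^p\ \sum_{k\ge1:\,\tau_k<1}\tilde\beta_k\,1_{(t_{kJ+a},\,t_{(k+1)J+a}]}.
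\]
Add the noise variables to $\F_0$. Then $K^n$ is predictable, and by independence $W$ remains a Brownian motion. By \eqref{eq:beta} and C(8), $K^n-\bar v\sigma$ is uniformly $o_p(1)$ on $(\tau_2,1]$. It is uniformly $O_p(1)$ on $[0,\tau_2]$, and $\tau_2\pto0$. Hence (P1) gives $\int_0^1K^ndX\pto\int_0^1\bar v\sigma\,dX$. \qed

\end{document}
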